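# Ordinal Regret and Boosting Bounds without Reverse Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lin and Li that the regret of an ordinal ranker is at most the regret of the binary classifier from which it is built. Both regrets are written in terms of the increments of the mean cost, and one inequality compares them. The proof needs neither an error bound nor reverse reduction, and it covers rank-monotonic classifiers and convex costs together. It also gives a converse to the known condition for equivalence in hardness. Furthermore, we prove the training bound of AdaBoost.OR by following one entry of each cost vector, with no appeal to binary classification.

## 1 Introduction

In *ordinal ranking*, a learner predicts one of $K$ ordered labels, and pays more as the prediction moves away from the true label. Li and Lin [1] reduced the task to weighted binary classification: ask whether the label exceeds $k$ for each $k<K$, and count the positive answers. Lin and Li [2, Theorem 2] then proved that the reduction does not increase regret, provided that the answers are monotonic in $k$ or the costs are convex (see also [3]).

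Their proof has three ingredients. The first is an error bound for the reduction, whose proof is deferred to Lin's thesis [4]. The second is *reverse reduction*, which turns a ranker into a classifier with the same error. The third is the optimality of the Bayes classifier. They also designed the boosting algorithm AdaBoost.OR, and bounded its training cost by showing that it simulates AdaBoost [5] on binary examples.

There are related arguments in narrower settings. The closest is that of Langford et al. [6], who proved a continuous version of the regret bound for the quantile loss. Pedregosa et al. [7] derived excess risk bounds for convex surrogates with ordered outputs. For boosting, Freund and Schapire [5] and Kégl [8] analyzed weighted medians of regressors.

In this paper, we prove the regret bound without first establishing any of the three ingredients. The idea is to work only with differences, so that the error of a classifier is never evaluated. The elementary tools are not ours. Telescoping the costs and comparing ordered increments go back to Li and Lin [1], and Langford et al. [6] applied the same rearrangement to a conditional error written in linear form. Our contribution is to show that, applied directly to the regrets, these tools give the whole theorem in one step. We then remove the simulation from the analysis of AdaBoost.OR, by running the total-weight argument of Freund and Schapire [5] on the cost vectors themselves. No proof below relies on a cited result.

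Section 2 fixes the definitions. Section 3 proves the regret bound and examines its conditions. Section 4 treats AdaBoost.OR, and Section 5 concludes.

## 2 Background

We recall the setting of [2]. This section contains only definitions.

### 2.1 Problem Setup

Let $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. A distribution $\mathcal P$ generates an input $\mathbf x\in\mathcal X$, a rank $y\in\mathcal K$, and a cost vector $\mathbf c\in\mathbb R^K$ with finite mean. A ranker $r\colon\mathcal X\to\mathcal K$ has error $\pi(r)=\mathcal E\,\mathbf c[r(\mathbf x)]$.

A vector is *V-shaped* with respect to $\ell$ if it is non-increasing on $\{1,\dots,\ell\}$ and non-decreasing on $\{\ell,\dots,K\}$. Throughout, $\mathbf c$ is V-shaped with respect to $y$, and $\mathbf c[y]=0$. A vector is *convex* if its increments $\mathbf c[k+1]-\mathbf c[k]$ are non-decreasing over $1\le k\le K-1$.

### 2.2 Reduction Method and Optimal Predictors

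Let $[\![\cdot]\!]$ denote the indicator of a condition. The reduction draws $k$ uniformly from $\{1,\dots,K-1\}$, independently of $(\mathbf x,y,\mathbf c)$, and gives the input $(\mathbf x,k)$ the label and weight

$$z=2[\![k<y]\!]-1,\qquad w=(K-1)\,\bigl|\mathbf c[k+1]-\mathbf c[k]\bigr|.$$

For a classifier $g(\mathbf x,k)\in\{-1,+1\}$, the binary error and the associated ranker are

$$\pi_b(g)=\mathcal E\,w[\![z\ne g(\mathbf x,k)]\!],\qquad r_g(\mathbf x)=1+\sum_{k=1}^{K-1}[\![g(\mathbf x,k)=+1]\!].$$

The classifier is *rank-monotonic* if it is non-increasing in $k$. Regrets are measured against

$$r_*(\mathbf x)\in\operatorname*{argmin}_{\ell\in\mathcal K}\bar{\mathbf c}_{\mathbf x}[\ell],\qquad g_*(\mathbf x,k)=\operatorname{sign}\mathcal E(wz\mid\mathbf x,k),$$

where $\bar{\mathbf c}_{\mathbf x}=\mathcal E(\mathbf c\mid\mathbf x)$ is the *mean cost* and $\operatorname{sign}(0)=+1$.

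## 3 Direct Comparison of Regrets

We first prove the bound, and then read its sharpness off the same formula.

### 3.1 Regret Bound via Cost Increments

**Theorem 1** (Lin and Li [2, Theorem 2]). *Suppose that $g$ is rank-monotonic, or that all cost vectors are convex. Then*

$$\pi(r_g)-\pi(r_*)\le\pi_b(g)-\pi_b(g_*).$$

*Proof.* Condition on $\mathbf x$, and let $d_k=\bar{\mathbf c}_{\mathbf x}[k+1]-\bar{\mathbf c}_{\mathbf x}[k]$. Answering $+1$ instead of $-1$ at $k$ adds $-wz$ to the weighted loss, and $-wz=(K-1)(\mathbf c[k+1]-\mathbf c[k])$ by the V-shape. Since $k$ has probability $\frac1{K-1}$, this change adds $d_k$ to the conditional error. The same identity shows that $g_*$ answers $+1$ exactly when $d_k\le0$.

Let $g$ answer $+1$ at the positions $s_1<\dots<s_m$, so that $r_g(\mathbf x)=m+1$. Then $d_{s_j}\ge d_j$: in the rank-monotonic case $s_j=j$, and in the convex case $s_j\ge j$ and $d$ is non-decreasing. Also, no subset of the $d_k$ has a smaller sum than the non-positive ones. Hence, the conditional regret of $g$ is

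$$\sum_{j=1}^{m}d_{s_j}-\sum_{k:\,d_k\le0}d_k\;\ge\;\sum_{j=1}^{m}d_j-\sum_{k<r_*(\mathbf x)}d_k\;=\;\bar{\mathbf c}_{\mathbf x}[r_g(\mathbf x)]-\bar{\mathbf c}_{\mathbf x}[r_*(\mathbf x)].\tag{1}$$

Take the expectation over $\mathbf x$. ∎

The proof gives more than the statement. It suffices that, at almost every $\mathbf x$, either $g(\mathbf x,\cdot)$ is non-increasing or the *mean* cost is convex. Which alternative holds may depend on $\mathbf x$, and the normalization $\mathbf c[y]=0$ is never used.

It is worth seeing which steps have disappeared. The route of [2] relates ordinal and binary errors twice, through $\pi(r_g)\le\pi_b(g)$ and through the reverse reduction of $r_*$. Each time, a cost must be matched with the binary mistakes on the two sides of $y$. In (1), the rank $y$ does not occur, and no ranker is converted into a classifier. The route of [6] evaluates both errors as integrals, and uses the fact that the optimal classifier yields the optimal quantile. Our proof needs no such fact, and its analogue fails for general V-shaped costs. For example, under the 0/1 cost with rank probabilities $(0.4,0.1,0.5)$, we have $g_*=(-1,+1)$, so that $r_{g_*}=2$ while $r_*=3$.

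### 3.2 Sharpness of the Conditions

Lin and Li obtained equivalence in hardness from the existence of an optimal classifier that is rank-monotonic. By Theorem 1, such a classifier yields an optimal ranker. Formula (1) tells exactly when one exists, and how far convexity is needed.

**Theorem 2.** *Fix $\mathbf x$ and $\ell\in\mathcal K$.*

*(a) The answers $g(\mathbf x,k)=2[\![k<\ell]\!]-1$ have zero conditional regret if and only if $\bar{\mathbf c}_{\mathbf x}$ is V-shaped with respect to $\ell$.*

*(b) In that case, inequality (1) holds for every $g$ if and only if $\bar{\mathbf c}_{\mathbf x}$ is convex.*

*Proof.* For any $g$, the left side of (1) is its conditional regret. It vanishes exactly when $g$ answers $+1$ wherever $d_k<0$ and $-1$ wherever $d_k>0$. For the answers in (a), this means $d_k\le0$ for $k<\ell$ and $d_k\ge0$ for $k\ge\ell$, which is the V-shape.

Under the V-shape, both subtracted sums in (1) equal $\bar{\mathbf c}_{\mathbf x}[\ell]-\bar{\mathbf c}_{\mathbf x}[1]$. The left side minus the right side is therefore $\sum_j(d_{s_j}-d_j)$, which is non-negative under convexity. If instead $d_{k+1}<d_k$ for some $k$, answering $+1$ exactly at $1,\dots,k-1$ and $k+1$ makes it negative. ∎

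The "if" direction of (a), with $\ell=r_*(\mathbf x)$, is [2, Theorem 3].

Note that the convexity condition $\mathbf c[k+1]-\mathbf c[k]\ge\mathbf c[k]-\mathbf c[k-1]$ is printed in [2] for $2\le k\le K-2$. The range must extend to $K-1$, as in the standard definition of Section 2.1. Otherwise, $K=3$, $y=1$, $\mathbf c=(0,1,1)$ and $g=(-1,+1)$ would be allowed, with binary regret $0$ and ordinal regret $1$.

## 4 AdaBoost.OR without Reduction

We now turn to the other use of reverse reduction in [2]. We describe the algorithm and then prove its training bound directly.

### 4.1 Prediction Steps

Given rankers $r_1,\dots,r_T$ with weights $v_t\ge0$ of total $V$, AdaBoost.OR predicts

$$r_H(\mathbf x)=1+\sum_{k=1}^{K-1}\Bigl[\!\!\Bigl[\sum_{t:\,r_t(\mathbf x)>k}v_t\ge\frac V2\Bigr]\!\!\Bigr].$$

The inner sum is non-increasing in $k$, from $V$ at $k=0$ to $0$ at $k=K$. Thus, for $h=r_H(\mathbf x)$, it is at least $V/2$ at $k=h-1$ and at most $V/2$ at $k=h$. In other words, as observed in [2], $h$ is a weighted median:

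$$\sum_{t:\,r_t(\mathbf x)\ge h}v_t\ge\frac V2,\qquad\sum_{t:\,r_t(\mathbf x)\le h}v_t\ge\frac V2.\tag{2}$$

### 4.2 Training Steps

Let $\operatorname{med}$ denote the median of three numbers. The input consists of examples $(\mathbf x_n,y_n,\mathbf c_n)$, $1\le n\le N$, whose costs are not all zero.

**Algorithm 1** (AdaBoost.OR [2]). Start from $\mathbf c_n^{(1)}=\mathbf c_n$, and write $Z_t=\sum_n\bigl(\mathbf c_n^{(t)}[1]+\mathbf c_n^{(t)}[K]\bigr)$. For $t=1,\dots,T$:

1. Train a ranker $r_t$ on the costs $\mathbf c_n^{(t)}$.
2. Put $\epsilon_t=\sum_n\mathbf c_n^{(t)}[r_t(\mathbf x_n)]\big/Z_t$. If $\epsilon_t>\frac12$, discard the round and stop.
3. Put $v_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}$.
4. For all $n$ and $k$, put
$$\mathbf c_n^{(t+1)}[k]=\mathbf c_n^{(t)}[k]+(e^{2v_t}-1)\,\mathbf c_n^{(t)}\bigl[\operatorname{med}(y_n,k,r_t(\mathbf x_n))\bigr].\tag{3}$$

The median in (3) is non-decreasing in $k$ and equals $y_n$ at $k=y_n$. Since $v_t\ge0$, each cost vector therefore stays V-shaped with respect to $y_n$, with value $0$ there. The three cases of the update in [2] correspond to the three possible values of the median.

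If $\epsilon_t=0$, then $v_t$ is infinite, and as usual $r_t$ itself is returned. Its training cost is zero because $\mathbf c_n\le\mathbf c_n^{(t)}$ entrywise. We may thus assume $\epsilon_t>0$ below.

### 4.3 Training Bound

**Theorem 3** (Lin and Li [2, Theorem 6]). *If $\gamma_t=\frac12-\epsilon_t\ge0$ for $t=1,\dots,T$, then*

$$\frac{\sum_n\mathbf c_n[r_H(\mathbf x_n)]}{\sum_n(\mathbf c_n[1]+\mathbf c_n[K])}\le\prod_{t=1}^T\sqrt{1-4\gamma_t^2}\le\exp\Bigl(-2\sum_{t=1}^T\gamma_t^2\Bigr).$$

*Proof.* Fix $n$ and let $h=r_H(\mathbf x_n)$. By (2), the rounds in which $h$ lies weakly between $y_n$ and $r_t(\mathbf x_n)$ have total weight at least $V/2$. By (3), each such round multiplies entry $h$ of the cost vector by $e^{2v_t}$, and no round decreases it. Together with the V-shape, this gives

$$e^{V}\mathbf c_n[h]\le\mathbf c_n^{(T+1)}[h]\le\mathbf c_n^{(T+1)}[1]+\mathbf c_n^{(T+1)}[K].\tag{4}$$

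At $k=1$ and $k=K$, the medians in (3) are $y_n$ and $r_t(\mathbf x_n)$ in some order. Hence,

$$Z_{t+1}=Z_t+(e^{2v_t}-1)\epsilon_tZ_t=2(1-\epsilon_t)Z_t.$$

Summing (4) over $n$, we find that the ratio in the theorem is at most

$$e^{-V}\frac{Z_{T+1}}{Z_1}=\prod_{t=1}^T2(1-\epsilon_t)e^{-v_t}=\prod_{t=1}^T2\sqrt{\epsilon_t(1-\epsilon_t)}=\prod_{t=1}^T\sqrt{1-4\gamma_t^2}.$$

The remaining inequality follows from $1-u\le e^{-u}$. ∎

The proof uses $r_H$ only through (2), so the bound holds however ties between weighted medians are broken.

## 5 Conclusion

We proved the regret bound of Lin and Li, under both of its hypotheses, by one comparison between sums of mean cost increments. The same comparison showed that convexity of the mean cost is enough, and characterized when an optimal classifier can be rank-monotonic. We also derived the training bound of AdaBoost.OR straight from its update rule. Reverse reduction explains how that algorithm was found, but neither guarantee depends on it.
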